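\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{\Large A short analysis of edge based additive Schwarz preconditioners for the finite volume element method in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the polylogarithmic GMRES bounds of Marcinkowski, Rahman, Loneland and Valdman for their symmetric and nonsymmetric additive Schwarz preconditioners. The subdomains are shape regular polygons, the mesh is quasi-uniform and sufficiently fine, and the coefficient is Lipschitz and of bounded contrast in each subdomain, with arbitrary jumps between subdomains. The stable splitting comes from a pointwise gradient bound and one integration by parts along rays. It needs no discrete Sobolev inequality, no fractional norm, no trace or extension theorem, and no separate analysis of the coarse space.
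\end{abstract}

\section{Introduction}
The finite volume element (FVE) method looks for a finite element function whose fluxes balance the source on every cell of a dual mesh. With a variable coefficient, the resulting system is in general nonsymmetric. Marcinkowski, Rahman, Loneland and Valdman \cite{MRLV} introduced two substructuring preconditioners for it. Their main result, \cite[Theorems 4.1 and 4.2]{MRLV}, says that both preconditioned operators are bounded in the energy norm and coercive with a constant of order $(1+\log(H/h))^{-2}$, whatever the coefficient jumps. The aim of this paper is a simpler proof of that result.

The difficulty is to split a finite element function stably into coarse, edge and interior parts, a problem that goes back to Bramble, Pasciak and Schatz \cite{BPS}. In \cite{MRLV} the splitting rests on four quoted results: a discrete Sobolev inequality, a discrete extension theorem, the trace theorem, and an estimate of the $H^{1/2}_{00}$ norm. Luk\'a\v{s} et al.\ \cite{LBVM} devote a paper to deriving the classical theory from calculus, for triangular subdomains. The shortest earlier route known to us avoids fractional norms by means of an edge cutoff function, cf.\ \cite{DSW,TW,KRW,DW} and, recently, \cite{BKLW}. That route also reaches irregular subdomains, which are not considered here. It has three separate estimates: the discrete Sobolev inequality gives one logarithm, the energy of the cutoff gives the other, and the coarse interpolant must be shown to be stable.

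We keep the idea of a cutoff, but need none of these three estimates. First, we bound the gradient of an edge component \emph{pointwise} by $|\nabla u|$ and the difference quotients of $u$ at the two ends of the edge. One integration by parts bounds these quotients in $L^2$ and gives both logarithms at once. Second, we construct the edge components \emph{before} the coarse one. The coarse component is then a remainder, and the triangle inequality bounds it. The only result quoted in the proof is Poincar\'e's inequality on a fixed polygon, and for convex reference polygons, such as triangles and squares, even this is not needed.

The integration by parts is the usual proof of a classical inequality of Hardy \cite[Chapter IX]{HLP}, written in a logarithmic variable. Finite element Hardy inequalities with a logarithmic loss were proved, for a different purpose, by Liao and Ming \cite{LM}. The remaining two steps are known, and we include their proofs. The comparison of the FVE and finite element forms uses an identity of Bank and Rose \cite{BR}, cf.\ also \cite{ELL}. The abstract argument is that of \cite{CW,MRLV}, arranged to cover both preconditioners together.

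One hypothesis needs a comment. The mesh in \cite{MRLV} is only called shape regular, but quasi-uniformity is used tacitly in Lemma~6.1 there. Some such condition is necessary when $h$ is the largest element diameter, see Remark~\ref{rem:mesh}. We state it, and also give a form of the bounds that holds without it.

Sections~\ref{sec:diff} and~\ref{sec:disc} describe the differential and the discrete problem. Section~\ref{sec:asm} defines the preconditioners and states the main result, Theorem~\ref{thm:main}. Its proof consists of the abstract argument in Section~\ref{sec:abs} and the estimates in Section~\ref{sec:tools}.

We write $x\lesssim y$, or $y\gtrsim x$, if $x\le Cy$, where $C$ depends only on the constants $C_1,C_\Omega$ below and on the regularity assumed of the two meshes. In particular, $C$ does not depend on the mesh sizes, the number of subdomains, or the jumps.

\section{The differential problem}\label{sec:diff}
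Let $\Omega\subset\mathbb{R}^2$ be a bounded polygonal domain and $f\in L^2(\Omega)$. The problem is
\[
-\nabla\cdot(A\nabla u)=f \ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\]
The matrix $A$ is symmetric, and of class $W^{1,\infty}$ on each member of a partition $\{D_j\}$ of $\Omega$ into polygons. We assume that there is a positive function $\lambda$, constant on each $D_j$, such that
\begin{equation}\label{eq:A}
\lambda|\xi|^2\le \xi^TA\xi\le C_1\lambda|\xi|^2\quad\forall\xi\in\mathbb{R}^2,
\qquad |\nabla A|\le C_\Omega\lambda \qquad\text{in each } D_j .
\end{equation}
The assumptions of \cite{MRLV}, where $\lambda\ge1$ and $\|A\|_{W^{1,\infty}(D_j)}\le C_\Omega$, are a special case. The energy inner product and norm on $H^1_0(\Omega)$ are
\[
a(u,v)=\int_\Omega A\nabla u\cdot\nabla v,\qquad \|u\|_a=a(u,u)^{1/2}.
\]

\section{The discrete problem}\label{sec:disc}
Let $\mathcal{T}_h$ be a shape regular triangulation of $\Omega$ that resolves the $D_j$. Put $h_\tau=\diam\tau$ and $h=\max_\tau h_\tau$. The mesh is \emph{quasi-uniform} if $h_\tau\gtrsim h$ for all $\tau$. We denote by $V_h$ the space of continuous piecewise linear functions vanishing on $\partial\Omega$, and by $I_h$ piecewise linear nodal interpolation.

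The segments from the centroid of a triangle to the midpoints of its sides cut it into three quadrilaterals. Those containing a node $p$ make up the control volume $\omega_p$. With $\mathbf n$ the outer unit normal, set
\[
a_h(u,v)=-\sum_{p}v(p)\int_{\partial\omega_p}A\nabla u\cdot\mathbf n\,ds,\qquad u,v\in V_h,
\]
where $p$ runs over the interior nodes. The FVE solution $u_h\in V_h$ satisfies $a_h(u_h,v)=\sum_p v(p)\int_{\omega_p}f$ for all $v\in V_h$.

\section{An edge based additive Schwarz method}\label{sec:asm}
Let the polygons $\Omega_1,\dots,\Omega_N$ form a coarse mesh of $\Omega$. Each is a union of fine triangles and lies in one $D_j$. Put $H_k=\diam\Omega_k$ and $H=\max_kH_k$. An edge of a subdomain either lies on $\partial\Omega$ or is a common edge of two subdomains. Edges of the second kind are called interface edges, and their union is $\Gamma$.

The coarse mesh is assumed shape regular in the sense of reference polygons, cf.\ \cite{Brenner}. What we use is the following. There is a fixed finite family of closed Lipschitz polygons of unit diameter, not necessarily convex. Each $\overline\Omega_k$ is mapped onto one of them by a bijection $z\mapsto\hat z$ that takes edges to edges and satisfies
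\begin{equation}\label{eq:shape}
\begin{aligned}
|z-z'|&\lesssim H_k|\hat z-\hat z'| &&\text{for all } z,z'\in\overline\Omega_k,\\
|z-z'|&\gtrsim H_k|\hat z-\hat z'| &&\text{if the segment } [z,z'] \text{ lies in }\overline\Omega_k .
\end{aligned}
\end{equation}
These inequalities hold, for instance, for a $C^1$ diffeomorphism with derivative $O(H_k^{-1})$ whose inverse has derivative $O(H_k)$.

For $k=1,\dots,N$, let $V_k$ consist of the functions in $V_h$ that vanish outside $\Omega_k$. The $a$-orthogonal complement $W$ of $V_1+\dots+V_N$ is the space of discrete harmonic functions. The $a$-orthogonal projection $\HH:V_h\to W$ leaves the values on $\Gamma$ unchanged. The coarse space and the space of an interface edge $E$ are
\begin{align*}
V_0&=\{v\in W:\ v\text{ is linear on every interface edge}\},\\
V_E&=\{v\in W:\ v=0\text{ on }\Gamma\text{ outside the relative interior of }E\}.
\end{align*}
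From now on, the index $i$ runs over $0,1,\dots,N$ and all interface edges.

\subsection{Symmetric and nonsymmetric preconditioners}
The two preconditioned operators of \cite{MRLV} are $T=\sum_iT_i$ and $S=\sum_iS_i$, where $T_iu,S_iu\in V_i$ solve
\begin{equation}\label{eq:local}
a(T_iu,v)=a_h(u,v),\qquad a_h(S_iu,v)=a_h(u,v)\qquad\forall v\in V_i .
\end{equation}
Define
\[
\LL=1+\max_k\,\max_{\tau\subset\overline\Omega_k}\log(H_k/h_\tau).
\]
On a quasi-uniform mesh, $\LL\lesssim1+\log(H/h)$.

\begin{theorem}\label{thm:main}
Under the above assumptions, let $R$ be either $T$ or $S$.
\begin{enumerate}
\item[(a)] If $\mathcal{T}_h$ is quasi-uniform, there is an $h_1>0$, independent of $H$, $N$ and the jumps, such that for $h\le h_1$ the operator $R$ is well defined and, for all $u\in V_h$,
\[
a(Ru,Ru)\lesssim a(u,u),\qquad
a(Ru,u)\gtrsim\Big(1+\log\frac Hh\Big)^{-2}a(u,u).
\]
\item[(b)] Without quasi-uniformity, the same conclusions hold with $\LL$ in place of $1+\log(H/h)$, provided $h\LL^2\le c_0$ for a suitable constant $c_0\gtrsim1$.
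\end{enumerate}
\end{theorem}

Part (a) is Theorems 4.1 and 4.2 of \cite{MRLV}. The proof is completed in Section~\ref{sec:tools}. The bounds control GMRES in the inner product $a$: by \cite{EES}, if $a(Ru,u)\ge\beta_1\|u\|_a^2$ with $\beta_1>0$ and $\|Ru\|_a\le\beta_2\|u\|_a$ for all $u$, then the relative residual after $j$ steps is at most $(1-\beta_1^2/\beta_2^2)^{j/2}$.

\section{The abstract framework}\label{sec:abs}
In this section $V_h$ may be any finite dimensional space with an inner product $a$, a bilinear form $a_h$, and subspaces $V_i$. We assume that
\begin{align}
|a_h(u,v)-a(u,v)|&\le\varepsilon\|u\|_a\|v\|_a&&\forall u,v\in V_h,\label{eq:pert}\\
\Big\|\sum_iv_i\Big\|_a^2&\le m\sum_i\|v_i\|_a^2&&\forall v_i\in V_i,\label{eq:overlap}
\end{align}
and that every $u\in V_h$ has a splitting
\begin{equation}\label{eq:split}
u=\sum_iu_i,\qquad u_i\in V_i,\qquad \sum_i\|u_i\|_a^2\le C_0^2\|u\|_a^2 .
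\end{equation}

\begin{theorem}\label{thm:abs}
If $\varepsilon\le\frac12$, then $R=T$ and $R=S$ are well defined, and
\[
\|Ru\|_a\le4m\|u\|_a,\qquad a(Ru,u)\ge\Big(\frac1{32C_0^2}-4m\varepsilon\Big)\|u\|_a^2 .
\]
\end{theorem}

\begin{proof}
Write \eqref{eq:local} as $b(R_iu,v)=a_h(u,v)$, with $b=a$ or $b=a_h$. Both forms satisfy $b(v,v)\ge\frac12\|v\|_a^2$ and $|b(v,w)|\le2\|v\|_a\|w\|_a$, so $R_i$ is well defined. Let $\sigma^2=\sum_i\|R_iu\|_a^2$. Testing with $R_iu$, and then with $u_i$, gives
\begin{align}
\tfrac12\sigma^2&\le\sum_ib(R_iu,R_iu)=a_h(u,Ru),\label{eq:t1}\\
\tfrac12\|u\|_a^2&\le a_h(u,u)=\sum_ib(R_iu,u_i)\le2C_0\sigma\|u\|_a.\label{eq:t2}
\end{align}
By \eqref{eq:overlap} and \eqref{eq:t1}, $\|Ru\|_a^2\le m\sigma^2\le4m\|u\|_a\|Ru\|_a$, which is the first bound. By \eqref{eq:pert} and \eqref{eq:t1}, $a(Ru,u)\ge\frac12\sigma^2-4m\varepsilon\|u\|_a^2$. Finally, $\sigma\ge\|u\|_a/(4C_0)$ by \eqref{eq:t2}.
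\end{proof}

\section{Technical tools}\label{sec:tools}
We now check the three assumptions. On a subdomain with $n$ edges, at most $n+2$ of the functions $v_i\in V_i$ are nonzero. Hence \eqref{eq:overlap} holds with $m\lesssim1$, by the Cauchy--Schwarz inequality.

\begin{proposition}\label{prop:pert}
Assumption \eqref{eq:pert} holds with $\varepsilon\lesssim h$.
\end{proposition}

\begin{proof}
For a vertex $p$ of a triangle $\tau$, let $\gamma_p$ be the part of $\partial\omega_p$ inside $\tau$. Then $a_h(u,v)-a(u,v)=\sum_\tau e_\tau(A\nabla u,v)$, where
\[
e_\tau(F,v)=-\sum_{p\in\tau}v(p)\int_{\gamma_p}F\cdot\mathbf n\,ds-\int_\tau F\cdot\nabla v .
\]
This vanishes for constant $v$, since each segment occurs twice with opposite normals. Therefore $|e_\tau(F,v)|\lesssim h_\tau^2\,|\nabla v|\sup_\tau|F|$ for linear $v$.

It also vanishes for constant $F$. Indeed, the divergence theorem on $\omega_p\cap\tau$ and the trapezoidal rule on the sides of $\tau$ turn the first term into
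\[
\sum_{p\in\tau}v(p)\int_{\omega_p\cap\partial\tau}F\cdot\mathbf n\,ds
=\int_{\partial\tau}vF\cdot\mathbf n\,ds=\int_\tau F\cdot\nabla v .
\]
We may thus subtract from $A$ its value at the centroid, and \eqref{eq:A} gives $|e_\tau(A\nabla u,v)|\lesssim h\int_\tau\lambda|\nabla u||\nabla v|$. Sum over $\tau$ and apply the Cauchy--Schwarz inequality.
\end{proof}

Two lemmas lead to the splitting \eqref{eq:split}. Both concern one subdomain $K=\overline\Omega_k$, with reference polygon $\hat K$, and a continuous piecewise linear function $u$ on $K$. Dilations change neither Dirichlet integrals nor $\LL$, so in the lemmas we take $H_k=1$. For a vertex $x$ of $K$, define the difference quotient
\[
q_x(z)=\frac{|u(z)-u(x)|}{|\hat z-\hat x|},\qquad z\in K\setminus\{x\}.
\]

\begin{lemma}[Pointwise edge estimate]\label{lem:edge}
Let $E=[x,y]$ be an edge of $K$. Let $\ell$ be the affine function that agrees with $u$ at $x$ and $y$ and has gradient parallel to $E$. There is a finite element function $v$ on $K$, equal to $u-\ell$ on $E$ and to zero on the other edges, such that
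\[
|\nabla v|\lesssim|\nabla u|+q_x+q_y\qquad\text{a.e. in }K .
\]
\end{lemma}

\begin{proof}
Let $d(z)$ be the distance from $\hat z$ to the edge $\hat E$, and $d'(z)$ its distance to the union of the other edges of $\hat K$. These two sets meet only at $\hat x$ and $\hat y$, and at nonzero angles. Since $\hat K$ is one of finitely many polygons,
\begin{equation}\label{eq:rho}
\rho(z):=d(z)+d'(z)\gtrsim\min\{|\hat z-\hat x|,|\hat z-\hat y|\}.
\end{equation}
Put $\theta=d'/\rho\in[0,1]$, with $\theta(x)=\theta(y)=0$, and define
\[
w=u-\ell,\qquad v=I_h(\theta w).
\]
As $w(x)=w(y)=0$, the function $v$ has the required boundary values.

Let $z$ be an interior point and $p$ a vertex of a fine triangle $\tau$. Since $(1-\theta(p))d'(p)=\theta(p)d(p)$, also when $p$ is $x$ or $y$, we have
\[
\rho(z)\big(\theta(z)-\theta(p)\big)
=(1-\theta(p))\big(d'(z)-d'(p)\big)-\theta(p)\big(d(z)-d(p)\big).
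\]
The right side has modulus at most $|\hat z-\hat p|\lesssim h_\tau$. Hence
\begin{align*}
|v(p)-\theta(z)w(z)|&\le|w(p)-w(z)|+|\theta(p)-\theta(z)|\,|w(z)|\\
&\lesssim h_\tau\big(|\nabla w(z)|+|w(z)|/\rho(z)\big).
\end{align*}
All three nodal values of $v$ on $\tau$ are this close to the same number, so shape regularity of $\tau$ gives
\begin{equation}\label{eq:grad}
|\nabla v|\lesssim|\nabla u|+|\nabla\ell|+|w|/\rho .
\end{equation}

It remains to bound the last two terms. Since $|x-y|\gtrsim1$ by \eqref{eq:shape}, and $\diam\hat K=1$,
\[
|\nabla\ell|\lesssim|u(x)-u(y)|\le|u(z)-u(x)|+|u(z)-u(y)|\le q_x(z)+q_y(z).
\]
Consequently,
\[
|w(z)|\le|u(z)-u(x)|+|\nabla\ell|\,|z-x|\lesssim|\hat z-\hat x|\,\big(q_x(z)+q_y(z)\big),
\]
and the same holds with $x$ and $y$ exchanged. By \eqref{eq:rho}, $|w|/\rho\lesssim q_x+q_y$. Insert these bounds in \eqref{eq:grad}.
\end{proof}

The logarithm enters only through the next lemma.

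\begin{lemma}[Hardy inequality]\label{lem:hardy}
For every vertex $x$ of $K$,
\[
\|q_x\|_{L^2(K)}\lesssim\LL\,\|\nabla u\|_{L^2(K)} .
\]
\end{lemma}

\begin{proof}
Let $g$ be Lipschitz on $[0,s]$, where $s\le1$, with $g(0)=0$. Integration by parts and the Cauchy--Schwarz inequality give
\[
\int_0^s\frac{g^2}{r}\,dr=2\int_0^sgg'\log\frac sr\,dr
\le2\Big(\int_0^s\frac{g^2}r\,dr\Big)^{1/2}\Big(\int_0^s(g'\log r)^2\,r\,dr\Big)^{1/2}.
\]
Thus $\int_0^s(g/r)^2\,r\,dr\le4\int_0^s(g'\log r)^2\,r\,dr$. Apply this to $g(\hat z)=u(z)-u(x)$ along the rays from $\hat x$, with $r=|\hat z-\hat x|$, and integrate over the angle. For any region $\Sigma\subset\hat K$ that is star shaped about $\hat x$, we obtain
\[
\|g/r\|_{L^2(\Sigma)}\le2\|(\log r)\nabla g\|_{L^2(\Sigma)} .
\]
If $\hat K$ is convex, take $\Sigma=\hat K$. Otherwise, let $\Sigma$ be the sector cut from $\hat K$ by a fixed small disc about $\hat x$. Outside it $r\gtrsim1$, so the rest of $\hat K$ is covered by Poincar\'e's inequality on this fixed polygon,
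$\|g\|_{L^2(\hat K)}\lesssim\|\nabla g\|_{L^2(\hat K)}+\|g\|_{L^2(\Sigma)}$,
together with $|g|\le|g|/r$. In either case, changing variables by \eqref{eq:shape} yields
\begin{equation}\label{eq:hardy}
\int_Kq_x^2\lesssim\int_K\Big(1+\log\frac1{|z-x|}\Big)^2|\nabla u(z)|^2\,dz .
\end{equation}
On a fine triangle $\tau$ the gradient is constant, so only the mean of the weight over $\tau$ matters. That mean is $\lesssim\LL^2$, because, with $\log_+=\max(\log,0)$,
\[
1\le1+\log\frac1{|z-x|}\le\LL+\log_+\frac{h_\tau}{|z-x|},\qquad
\int_{\mathbb{R}^2}\log_+^2\frac{h_\tau}{|z-x|}\,dz=\frac\pi2h_\tau^2\lesssim|\tau| .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:split}
Assumption \eqref{eq:split} holds with $C_0\lesssim\LL$.
\end{proposition}

\begin{proof}
Let $u\in V_h$, and let $E$ be a common edge of $\Omega_k$ and $\Omega_l$. Apply Lemma~\ref{lem:edge} in both subdomains. The two functions agree on $E$ and vanish on all other edges, so they extend by zero to a function $v_E\in V_h$. By the two lemmas,
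\[
\int_{\Omega_s}|\nabla v_E|^2\lesssim\LL^2\int_{\Omega_s}|\nabla u|^2,\qquad s=k,l .
\]
Multiply by the constant value of $\lambda$ on $\Omega_s$, and sum over $s$ and $E$. As each subdomain has a bounded number of edges, \eqref{eq:A} gives
\begin{equation}\label{eq:edges}
\Big\|\sum_Ev_E\Big\|_a^2\lesssim\sum_E\|v_E\|_a^2\lesssim\LL^2\|u\|_a^2 .
\end{equation}
On each interface edge, the remainder $u-\sum_Ev_E$ equals the affine function $\ell$ of that edge. Therefore
\[
u_0=\HH\Big(u-\sum_Ev_E\Big)\in V_0,\qquad u_E=\HH v_E\in V_E,\qquad
u_k=(u-\HH u)\mathbf 1_{\Omega_k}\in V_k,
\]
and these functions add up to $u$. Since $\HH$ and $I-\HH$ are orthogonal projections,
\[
\sum_i\|u_i\|_a^2\le\Big\|u-\sum_Ev_E\Big\|_a^2+\sum_E\|v_E\|_a^2+\|u\|_a^2\lesssim\LL^2\|u\|_a^2
\]
by \eqref{eq:edges}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Propositions~\ref{prop:pert} and~\ref{prop:split}, the assumptions of Section~\ref{sec:abs} hold with $m\lesssim1$, $\varepsilon\lesssim h$ and $C_0\lesssim\LL$. If $h\LL^2\le c_0$ with $c_0$ small enough, then $\varepsilon\le\frac12$ and $4m\varepsilon\le1/(64C_0^2)$. Theorem~\ref{thm:abs} now gives (b). On a quasi-uniform mesh, $\LL\lesssim1+\log(H/h)\lesssim(H/h)^{1/4}$. Hence $h\LL^2\lesssim(h\diam\Omega)^{1/2}$, and (a) follows from (b) for $h_1$ small enough.
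\end{proof}

The proof is complete. We end by showing why (a) needs a condition on the mesh.

\begin{remark}\label{rem:mesh}
Fix $A$, a coarse mesh with an interior vertex $x$, a disc in $\Omega$ of radius $r_0$ about $x$, and an $h$ so small that $\varepsilon\le\frac12$. Repeated bisection at $x$ produces shape regular meshes with this $h$ and with $h_\tau\lesssim\delta+\dist(x,\tau)$, where $\delta\to0$. Let
\[
v=I_h\varphi,\qquad \varphi(z)=\frac{\log_+\big(r_0/(\delta+|z-x|)\big)}{\log(r_0/\delta)} .
\]
Then $v(x)=1$ and $|\nabla v(z)|\lesssim\big((\delta+|z-x|)\log(r_0/\delta)\big)^{-1}$, so $\|v\|_a\to0$. Suppose that $R$ were coercive uniformly in $\delta$. Then $u=R^{-1}v$ would satisfy $\|u\|_a\to0$, and \eqref{eq:local} would give $\|R_0u\|_a\le4\|u\|_a\to0$. But all the other $R_iu$ vanish at $x$, so $(R_0u)(x)=1$. Being linear on an edge $E$ ending at $x$, the function $R_0u$ has $L^2(E)$ norm at least $\frac12|E|^{1/2}$. This contradicts the trace inequality in $H^1_0(\Omega)$. Thus (a) fails if the mesh is only assumed shape regular.
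\end{remark}

\end{document}
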